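# Exact free energy and first-order transitions for hypergraph-product codes of large fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two Ising models that describe decoding of hypergraph-product codes built from a random $(\ell,m)$-regular Gallager code. For a fixed ratio $\ell/m\le3/4$ and all sufficiently large fixed degrees, we solve both models in the absence of disorder. Their free energies converge at every temperature and are expressed through one convergent series on a product of two trees. Each model has exactly one transition, and it is of first order. The lower transition is the top of the decodable region. It is exponentially close, in $\ell+m$, to a bound that we prove for all CSS codes of the same rate. For $\ell/m=3/4$, any fixed temperature below this bound, and large degrees, we also obtain, along subsequences, a first-order transition driven by the error probability. The proofs do not reach the degrees $(3,4)$.

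## I. Introduction

Optimal decoding of a quantum code amounts to comparing partition functions of a disordered spin model [2,3]. For the toric code this is the square-lattice Ising model, whose clean critical point is fixed by self-duality. A code of finite rate gives two different models, one with a sum over logical operators and one without. Duality exchanges them, so it no longer locates a transition.

Kovalev, Prabhakar, Dumer, and Pryadko [1] studied this pair for quantum hypergraph-product (QHP) codes [5] built from Gallager codes [6]. They bounded the decodable region in the plane of error probability $p$ and temperature $T$. Their simulations at degrees $(3,4)$ indicated two discontinuous transitions. The companion paper [4] established a thermodynamic limit at sufficiently high and, without disorder, sufficiently low temperatures, and showed that finite rate forces singularities in between. As Ref. [1] points out, continuing the series from these two regions does not by itself give a limit at intermediate temperatures.

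Related work includes decoders with positive thresholds for products of expanders [8], simulations of the analogous hyperbolic models [9], duality constraints on thresholds [10], and erasure-capacity results for tensor and quantum Tanner codes [11]. We know of no earlier proof of the existence of the free energy at all temperatures, or of the position or order of the transitions, for Gallager QHP codes of any fixed degrees $3\le\ell<m$.

In this work we ask whether the low-temperature series and its dual already contain the entire free energy. For large fixed degrees with $\ell/m\le3/4$, they do. The two series have overlapping domains of convergence, no third phase intervenes, and the transition occurs where they cross.

The main work is to count codewords of a product whose randomness is far too small for a direct ensemble average. We obtain the counts deterministically from properties of the classical factor. The overall strategy combines a forbidden range of energies, as in Kotecký and Shlosman [12], with two competing polymer expansions, as used by Helmuth, Jenssen, and Perkins [13] for the random-cluster model on random graphs.

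Section II fixes notation, Sec. III states the results, and Sec. IV compares them with the simulations of Ref. [1]. The proofs are in the Appendices.

## II. Background

### A. CSS codes and Ising models

A CSS code of length $n$ and dimension $k$ is specified by binary matrices with $GH^T=0$. We call vectors in $\mathcal C_H^\perp=\ker H$ *codewords*, and those in the row space $\mathcal C_G$ *trivial*. Write $|c|$ for Hamming weight, $h$ for binary entropy in bits, $K=1/T$, and $x=e^{-2K}$. For an error $e$, the two partition functions are

$$
Z_e(G;K)=e^{Kn}\sum_{c\in\mathcal C_G}x^{|e+c|},\qquad
Z_e(H^*;K)=e^{Kn}\sum_{c\in\mathcal C_H^\perp}x^{|e+c|}.
$$

The free energy per bond is $f_e=-n^{-1}\ln Z_e$, and the *homological difference* is

$$\Delta F_e=\ln Z_e(H^*;K)-\ln Z_e(G;K).$$

Let $[\cdot]_p$ denote the average over independent errors of probability $p$. A point $(p,T)$ is *decodable* for a sequence of codes if $[e^{-\Delta F_e}]_p\to1$. We use three facts from Refs. [1,4]:

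- $\Delta F_e\ge\Delta F_0\ge0$.
- $\Delta F_0$ is nondecreasing in $x$.
- A point with $\liminf[\Delta F_e]_p/n>0$ is not decodable.

### B. Duality

Let $W$, $W_G$, and $W_H$ be the weight enumerators $\sum_cx^{|c|}$ of $\mathcal C_H^\perp$, $\mathcal C_G$, and $\mathcal C_H$. With $x^*=(1-x)/(1+x)$, the MacWilliams identity gives

$$W(x)=2^{-\operatorname{rank}H}(1+x)^nW_H(x^*),\tag{1}$$

and consequently [1]

$$\Delta F_0(G,H;x)+\Delta F_0(H,G;x^*)=k\ln2.\tag{2}$$

### C. Hypergraph products of Gallager codes

A Gallager matrix $\widehat{\mathcal H}$ has $n_1$ columns and $\ell$ independent *layers*, each of $L=n_1/m$ rows. The rows of a layer are the indicators of a uniformly random ordered partition of the columns into blocks of size $m$. Every layer sums to the all-ones vector. We drop the last row of each layer after the first, obtaining an $r_1\times n_1$ matrix $\mathcal H$. It has full row rank with probability tending to one (Appendix A).

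The qubits of the QHP code are the entries of an $n_1\times n_1$ matrix $A$ and an $r_1\times r_1$ matrix $B$. The codewords and the trivial codewords are, respectively,

$$\{(A,B):\mathcal HA=B\mathcal H\},\qquad\{(M\mathcal H,\mathcal HM)\}.\tag{3}$$

The distance equals that of the classical code $\ker\mathcal H$ [5]. Transposing both blocks maps $\mathcal C_H$ onto $\mathcal C_G$, so $W_H=W_G$. For $\rho=\ell/m$, the asymptotic rate $R$ satisfies

$$\lim\frac{\operatorname{rank}H}{n}=\frac{1-R}{2}=\frac{\rho}{1+\rho^2}.$$

Throughout, $\rho\in(0,3/4]$ is a fixed rational, and $n_1\to\infty$ at fixed $\ell$. A sequence of matrices is *typical* if it has the properties listed in Lemma 6 of Appendix A, with a small tolerance depending only on $\rho$. For large $\ell$, a random matrix has these properties with probability tending to one. Limits along all typical sequences are therefore limits in probability.

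## III. Analytical results

### A. Upper temperature bound for the decodable region

Define

$$x_0=2^{(1-R)/2}-1,\qquad T_0=\frac{2}{\ln(1/x_0)}.$$

The following bound strengthens the inequality $K-K^*\ge R\ln2$ of Ref. [1], where $e^{-2K^*}=x^*$. It needs no assumption on weights or distances.

**Theorem 1.** *If $(p,T)$ is decodable for both $X$ and $Z$ errors for a sequence of CSS codes of asymptotic rate $R>0$, then $T\le T_0$.*

*Proof.* Decodability forces $\Delta F_0\to0$ in both sectors. By Eq. (2), $\Delta F_0(G,H;x^*)=k\ln2-o(1)$, and monotonicity gives $x<x^*$. By Eq. (1), $W(x)/(1+x)^n$ is nonincreasing, while $W_G$ is nondecreasing. Hence

$$R\ln2\le\ln\frac{1+x^*}{1+x}=\ln\frac{2}{(1+x)^2}.\qquad\square$$

### B. Weight distribution of the product

Call two qubits *adjacent* if they share a row of $H$. The connected components of a codeword are themselves codewords.

The standard count of irreducible codewords has a base that grows with the check weight [7]. Our first estimate has a base independent of the degrees, and remains valid up to weights linear in $n$.

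**Lemma 2.** *Let $0<y<2^\rho-1$. There is $\delta>0$ such that, for all large $\ell$, all large members of a typical sequence satisfy the following for every $w\le\delta n$.*

1. *At most $y^{-w}$ connected codewords of weight $w$ contain a given qubit.*
2. *At most $n^\nu y^{-w}$ codewords of weight $w$ have $\nu$ components.*

*For trivial codewords, both bounds hold with any fixed $y<1$. Every nonzero codeword has weight at least $\ell/2$.*

Our second estimate excludes intermediate phases. Put $q_0=x_0/(1+x_0)$.

**Lemma 3.** *For every $\zeta>0$ there is $\eta>0$ such that, for all large $\ell$, all large members of a typical sequence satisfy*

$$\sum_{\substack{c\in\mathcal C_H^\perp:\ |c|>\zeta n\\ \left||c|-q_0n\right|>\zeta n}}x_0^{|c|}\le e^{-\eta n}.$$

In these two lemmas the tolerance in the definition of a typical sequence may depend on $y$ or $\zeta$. The proofs are in Appendices B and C.

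### C. Free energy without disorder

Each Taylor coefficient of $n^{-1}\ln W_G(x)$ is an average of local quantities. It converges to its value on the product of two $(\ell,m)$-biregular trees. Denote the resulting low-temperature series by

$$\phi(x)=\frac{1-R}{2}\,x^{\ell+m}+O\!\left(x^{2(\ell+m)-2}\right),\tag{4}$$

and its dual by

$$\widetilde\phi(x)=\ln\frac{1+x}{1+x_0}+\phi(x^*).\tag{5}$$

**Theorem 4.** *Fix a rational $\rho\in(0,3/4]$. For all sufficiently large $\ell$, with $m=\ell/\rho$, the following hold along every typical sequence.*

*(a) The series $\phi$ converges on $[0,(x_0/2)^*]$. The equation $\phi(x)=\widetilde\phi(x)$ has a unique root $x_c$ in $[x_0/2,\sqrt2-1]$.*

*(b) For every $0<x<1$,*

$$
\lim\frac{\ln W(x)}n=\begin{cases}\phi(x),&x\le x_c,\\ \widetilde\phi(x),&x\ge x_c,\end{cases}
\qquad
\lim\frac{\ln W_G(x)}n=\begin{cases}\phi(x),&x\le x_c^*,\\ \widetilde\phi(x)-R\ln2,&x\ge x_c^*.\end{cases}
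$$

*(c) Each limit has exactly one singular point, at which the energy per bond jumps. As $\ell\to\infty$, the latent heats per bond tend to $2q_0$ for the $H^*$ model and to $1-x_0$ for the $G$ model.*

*(d) Put $T_c=2/\ln(1/x_c)$. Every point $(0,T)$ with $T<T_c$ is decodable. No point $(p,T)$ with $T>T_c$ is decodable.*

*(e) As $\ell\to\infty$,*

$$x_0-x_c=(1+o(1))\,(1+x_0)\,\frac{1-R}{2}\,(x_0^*)^{\ell+m}.$$

In particular, the specific homological difference is known at all temperatures:

$$
\lim\frac{\Delta F_0}{n}=
\begin{cases}
0,&x\le x_c,\\
\widetilde\phi(x)-\phi(x),&x_c\le x\le x_c^*,\\
R\ln2,&x\ge x_c^*.
\end{cases}
$$

Part (e) shows that Theorem 1 cannot be improved at these rates by any bound that depends on $R$ alone, even for LDPC codes.

The idea of the proof (Appendix D) is as follows. By Lemma 3, near $x_0$ the Gibbs measure either has small density or is almost paramagnetic. In the first case Lemma 2 shows that only small clusters contribute, which gives exactly $\phi$. In the second case the dual measure has small density, which gives exactly $\widetilde\phi$.

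### D. Transition driven by disorder

At the rate $R=1/25$ studied in Ref. [1], Lemma 2 is strong enough to control small-density excitations beyond the hashing bound. This gives a first-order transition in $p$ at any fixed $T<T_0$, once the degrees are large enough.

**Theorem 5.** *Let $\rho=3/4$. There is an absolute $\delta>0$ with the following property. Fix $0<T<T_0$ and a sufficiently large $\ell$, depending on $T$. Every typical sequence has a subsequence along which $[f_e(H^*;K)]_p$ converges to a function $f(p)$ on $[0,0.11]$, and there is $p_c\in(0,0.11)$ such that:*

*(a) Every $(p,T)$ with $p<p_c$ is decodable along this subsequence.*

*(b) Every difference quotient of $f$ on $[p_c,0.11]$ is smaller, by at least $\delta/4$, than every difference quotient on $[0,p_c]$.*

*(c) If $T\ge2$, then $\lim[\Delta F_e]_p/n\ge\delta(p-p_c)/4$ on an interval immediately to the right of $p_c$. Thus $p_c$ is also a decoding transition.*

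The proof is in Appendix E.

## IV. Comparison with numerical results

For $R=1/25$, Theorem 1 gives $T_0\approx2.152$, compared with about $2.20$ from the inequality of Ref. [1]. This bound does apply to the $(3,4)$ codes.

Theorem 4 is not proved at those degrees, so the following comparison is heuristic. Keeping only $\phi(x)\approx\frac{12}{25}x^7$ in the crossing equation gives transition temperatures $2.146$ and $2.402$. The extrapolated Monte Carlo values in Ref. [1] are $2.12$ and $2.41$.

## V. Conclusion

For large fixed degrees with $\ell/m\le3/4$, one series determines the clean free energies of both Ising models, their first-order transitions, and the top of the decodable region. The answer is the same for all typical Gallager matrices.

We have not optimized the degrees, and the proof does not cover $(3,4)$. With disorder we obtain a discontinuity, but neither a formula for $p_c$ nor convergence without passing to a subsequence. We identify that discontinuity with the loss of decodability only for $T\ge2$.

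## Appendix A: Properties of Gallager matrices

For a vector $b$ indexed by the rows of $\widehat{\mathcal H}$, with restrictions $b^l$ to the layers, set

$$\|b\|=\sum_l\min(|b^l|,L-|b^l|).$$

A layer is *blind* to a vector $a$ if its first $L-1$ rows all have even overlap with $a$. Write $t_+=\max(t,0)$.

**Lemma 6.** *There are absolute constants $C_0,\kappa>0$ such that, for every $\epsilon>0$ and all large $\ell$, the following hold with probability tending to one.*

*(a) For all row sets $I$, column sets $J$, weights $w$, and prescribed values $s$,*

$$\log_2\#\{a:|a|=w,\ (\mathcal Ha)_I=s\}\le\big(n_1h(w/n_1)-|I|\big)_++\epsilon n_1,$$

$$\log_2\#\{b:|b|=w,\ (b\mathcal H)_J=s\}\le\big(r_1h(w/r_1)-|J|\big)_++\epsilon n_1.$$

*(b) If $0<|a|=\omega n_1\le n_1/2$, fewer than $C_0(\ln m+mh(\omega))$ layers are blind to $a$.*

*(c) $\mathcal H$ has full row rank. If $|J|\le\kappa n_1$, the vectors of its row space supported in $J$ form a space of dimension at most $8|J|/m$.*

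*(d) Two rows, or two columns, overlap in at most two places. No column meets two dropped rows. The Tanner graph has at most $\sqrt{n_1}$ cycles of length at most $\ln\ln n_1$.*

*Proof.* A random arrangement of $n_1$ symbols from a fixed alphabet is an independent sample conditioned on its empirical distribution. The conditioning event has inverse-polynomial probability. At the cost of a factor $\operatorname{poly}(n_1)$, we may therefore use independent symbols in each layer. Call this the *independent model*.

**(a)** We count tuples, as in list-decoding arguments for linear and LDPC codes [14]. Take $t=\lceil5/\epsilon\rceil$ and $0<\sigma<1/2$ with $h(\sigma)<\epsilon/2$.

Call $a$ *exceptional* if $\min(|a|,n_1-|a|)\le\sigma n_1$. For large $n_1$ there are at most $2^{\epsilon n_1/2}$ such vectors. Call a $t$-tuple *generic* if none of its nonempty subset sums is exceptional.

In the independent model, the $t$ parities of a generic tuple in one row have all nontrivial Fourier coefficients bounded by $(1-2\sigma)^m$. For large $m$, they take any given value with probability at most $2^{1-t}$. Thus the tuple has equal syndromes on $I$ with probability at most $\operatorname{poly}(n_1)2^{(2-t)|I|}$.

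By Markov's inequality and a union bound over $I$ and $w$, the number of such generic tuples of weight-$w$ vectors is, with high probability, always at most

$$2^{t(n_1h(w/n_1)-|I|)+4n_1}.$$

A fiber of size $S\ge2^{\epsilon n_1}$ contains at least $(S/2)^t$ generic tuples, since each successive choice excludes at most $2^t2^{\epsilon n_1/2}$ vectors. Taking logarithms proves the first bound.

For the second bound, call $b$ exceptional if $\|b\|\le\sigma\ell L$. Again there are at most $2^{\epsilon n_1/2}$ such vectors. In the independent model the entries of $b\widehat{\mathcal H}$ are independent, with bias

$$\Big|\prod_l(1-2|b^l|/L)\Big|\le e^{-2\|b\|/L}.\tag{A1}$$

For nonexceptional $b$ this is at most $e^{-2\sigma\ell}$, and the same argument applies.

**(b)** Put $w=\omega n_1$, and first suppose $m\omega\le1/64$. Place the $w$ support positions into a layer one at a time. Each lands in the last block, or in a block already hit, with conditional probability at most $2m\omega$. Blindness requires this to happen at least $w/2$ times, so it has probability at most $(8m\omega)^{w/2}$.

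The expected number of such vectors with $j$ blind layers is therefore at most

$$2^\ell\sum_w\big[(e/\omega)(8m\omega)^{j/2}\big]^w.$$

If $j$ exceeds a suitable constant times $\ln m$, the bracket is at most $8mw/n_1\le1/8$. The sum then tends to zero.

If $m\omega>1/64$, a row has even overlap in the independent model with probability at most $(1+e^{-1/32})/2=:2^{-c_0}$. The expected count is at most $\operatorname{poly}(n_1)2^{n_1h(\omega)-c_0j(L-1)}$. This is exponentially small for $j\ge(mh(\omega)+1)/c_0$.

**(c)** Fix $\kappa<1/2$ with $h(\kappa)<c_0/2$. We first show that, with high probability,

$$|b\widehat{\mathcal H}|\le\kappa n_1\quad\Longrightarrow\quad\|b\|\le2|b\widehat{\mathcal H}|/m.\tag{A2}$$

Put $t=\|b\|\ge1$ and $\xi=t/L$.

Suppose $\xi\le1/64$. Complementing layers gives a vector $b'$ of weight $t$, and $b\widehat{\mathcal H}$ is either $b'\widehat{\mathcal H}$ or its complement. The complement has weight above $\kappa n_1$. Expose the $mt$ column positions of the rows in $b'$. Each repeats an earlier position with conditional probability at most $2\xi$. If $|b'\widehat{\mathcal H}|<mt/2$, there are at least $mt/4$ repeats. The expected number of such $b'$ is at most

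$$\sum_t\big[(e\ell/\xi)(32\xi)^{m/4}\big]^t\le\sum_t(32t/L)^t=o(1)$$

for large $m$, where the sums run over $1\le t\le L/64$.

For $\xi>1/64$, Eq. (A1) gives

$$\Pr\big(|b\widehat{\mathcal H}|\le\kappa n_1\big)\le\operatorname{poly}(n_1)\,2^{n_1h(\kappa)}\Big(\frac{1+e^{-2\xi}}2\Big)^{n_1}.$$

There are at most $2^{\ell+n_1h(2/\ell)}$ vectors with $\xi\le2$, and at most $2^{3n_1/4}$ vectors altogether. Union bounds over $\xi\le2$ and $\xi>2$ complete the proof of (A2).

By (A2), every dependency among the rows is constant on layers. Hence $\mathcal H$ has full rank and the same row space as $\widehat{\mathcal H}$.

Let $V$ be spanned by the layer-constant vectors and all $b$ for which $b\widehat{\mathcal H}$ is supported in $J$. Then $\|b\|\le2|J|/m$ throughout $V$. Suppose the projection of $V$ onto layer $l$ has dimension $d_l+1$. A uniform element of $V$ is uniform on some $d_l+1$ coordinates of that layer. For $X\sim\operatorname{Bin}(d_l+1,1/2)$,

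$$\mathbb E\min(X,d_l+1-X)\ge\frac{\mathbb E\,X(d_l+1-X)}{d_l+1}=\frac{d_l}{4}.$$

Thus $\sum_ld_l\le8|J|/m$. The dimension in (c) equals that of $V$ modulo the layer-constant vectors, which is at most $\sum_ld_l$.

**(d)** The expected number of forbidden overlaps is $O(1/n_1)$. The expected number of the specified cycles is polylogarithmic in $n_1$. Apply Markov's inequality. $\square$

We record two consequences. By (b), $\ker\mathcal H$ has distance at least $\omega_0n_1$, where $\omega_0>0$ depends only on $\rho$. Also, for fixed $y<2^\rho-1$ and small enough $\epsilon$,

$$\sum_{a:\mathcal Ha=s}y^{|a|}\le\sum_{a:\mathcal Ha=0}y^{|a|}\le2\qquad\text{for every }s.\tag{A3}$$

The first inequality follows from the Fourier expansion, whose coefficients are nonnegative. For the second, (a) bounds the contribution of each nonzero weight by

$$2^{\epsilon n_1}\max\{y^{\omega_0n_1},(1+y)^{n_1}2^{-r_1}\},$$

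which is exponentially small.

## Appendix B: Proof of Lemma 2

Every qubit is in at least $\ell-1$ checks, and two qubits share at most two checks, by Lemma 6(d). Each qubit of a codeword therefore has at least $(\ell-1)/2$ neighbors in that codeword. This proves the lower bound on weight.

Fix $w\le\delta n$ and one root qubit in each component. There are at most $n^\nu$ choices of roots, and in part 1 the root is given. Put

$$\gamma=\max(\sqrt{w/n},\,m^{-1/2}).$$

By taking $\delta$ small and $\ell$ large, we can make $\gamma$ uniformly as small as we wish. We specify the codeword in five steps. Implied constants depend only on $\rho$.

**1. A set containing the support.** This step follows Sapozhenko's container method [15]. A graph of minimum degree $d$ has a dominating set containing at most a fraction $(1+\ln(d+1))/(d+1)$ of its vertices [16]. Choose one in each component, and add the root. Their total size is $O(w\ln\ell/\ell)$.

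Each of these sets is connected when qubits at distance at most three are joined. That graph has degree at most $8m^6$, so it has at most $(8em^6)^t$ connected $t$-sets containing a given vertex. Including the choice of their sizes, the dominating sets have at most $\exp O(w\ln^2\ell/\ell)$ possibilities.

Their closed neighborhood $U$ contains the support, and

$$|U|\le\min(n,2m^2w)\le2\gamma^{-4}w.$$

**2. A few layers of $B$.** Put $j=\lceil C_0(\ln m+mh(2\gamma))\rceil$ and $\alpha=j/\ell=O(\gamma\ln(1/\gamma))$. The rows of $B$ are indexed by rows of $\mathcal H$, so they are grouped into layers. Specify the $j$ layers of least weight and their contents.

These layers contain at most $\alpha w$ ones, all in $U$. Since $\ell\le2w$, the number of choices is at most

$$2^{2wh(\alpha)}\big(2e\gamma^{-4}/\alpha\big)^{\alpha w}=\exp O\big(w\gamma\ln^2(1/\gamma)\big).$$

**3. The light columns of $A$.** Let $J$ index the columns of weight greater than $\gamma n_1$. Then

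$$|J|\le\frac{w}{\gamma n_1}\le2\gamma n_1\le\kappa n_1.$$

Specifying $J$ costs a factor $\exp O(w\ln n_1/(\gamma n_1))$.

By Eq. (3), step 2 determines the syndrome of every column on $j$ layers. Two light columns with the same such syndrome would differ by a vector of weight at most $2\gamma n_1$ with $j$ blind layers. Lemma 6(b) excludes this. All columns outside $J$ are therefore determined.

**4. The rest of $B$.** The matrix $B\mathcal H$ is now known outside $J$. By Lemma 6(c), the number of choices for $B$ is at most

$$2^{8|J|r_1/m}\le2^{8w/(\gamma m)}\le2^{8\gamma w}.$$

**5. The heavy columns of $A$.** Their syndromes are now known. Choose $y<y_1<2^\rho-1$. By (A3), they have at most $2^{|J|}y_1^{-w}$ possibilities.

For a trivial codeword there is a better bound. Each row of $A$ lies in the row space of $\mathcal H$ and is known outside $J$. Lemma 6(c) leaves at most $2^{8|J|n_1/m}\le2^{8\gamma w}$ possibilities.

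Apart from $y_1^{-w}$, the product of all these factors is at most $e^{\tau w}$, where $\tau>0$ can be made arbitrarily small. This proves both versions of the lemma. $\square$

## Appendix C: Proof of Lemma 3

Fix the weight of every row of $B$ and every column of $A$. There are only $e^{o(n)}$ such profiles. Let column $j$ have density $\alpha_j$, and let $B$ have overall density $\beta$. Order the rows of $B$ so that the binary entropies of their densities satisfy $u_1\le\dots\le u_{r_1}$. Concavity of $h$ gives

$$\sum_{i\le t}u_i\le t\,h(\beta)\qquad(t\le r_1).\tag{C1}$$

Reveal the rows in this order. Before revealing row $i$, reveal any still unknown columns in

$$J_i=\{j:n_1h(\alpha_j)\le i-1\}.$$

Their syndromes are known on $i-1$ rows. By Lemma 6(a), each has at most $2^{\epsilon n_1}$ possibilities.

The product of row $i$ with $\mathcal H$ is then known on $J_i$. Since $r_1u_i\le n_1$, the binary logarithm of its number of possibilities is at most

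$$(r_1u_i-|J_i|)_++\epsilon n_1\le r_1u_i\Big(1-\frac{|J_i|}{n_1}\Big)+\epsilon n_1.$$

After all rows are known, each remaining column costs at most $(n_1h(\alpha_j)-r_1)_++\epsilon n_1$ bits.

Add these bounds, interchange the sums over $i$ and $j$, and apply (C1). With $\Lambda=\log_2(1/x_0)$, the contribution $S$ of this profile to $W(x_0)$ satisfies

$$\frac{\log_2S}{n_1^2}\le\frac1{n_1}\sum_j\Gamma(\alpha_j,\beta)+2\epsilon+o(1),\tag{C2}$$

where

$$\Gamma(\alpha,\beta)=\rho h(\beta)\min\{h(\alpha),\rho\}+(h(\alpha)-\rho)_+-\Lambda(\alpha+\rho^2\beta).$$

We claim that $\Gamma<0$ except possibly at $(0,0)$ and $(q_0,q_0)$.

If $h(\alpha)\ge\rho$, use $(1+\rho^2)\log_2(1+x_0)=\rho$ to obtain

$$\Gamma=-D(\alpha\|q_0)-\rho^2D(\beta\|q_0),$$

where $D$ is binary relative entropy in bits.

If $h(\alpha)\le\rho$, use Topsøe's inequality $h(t)\le(4t(1-t))^{1/\ln4}$ [17]. With $a=1/\ln2$, it gives

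$$h(t)^2/t\le e^2t^{a-1}(1-t)^a.$$

The right side is maximal at $t=(a-1)/(2a-1)$, where it is less than $2.65<8/3$. Therefore

$$\rho h(\alpha)h(\beta)\le\tfrac83\rho\sqrt{\alpha\beta}\le\tfrac43(\alpha+\rho^2\beta).$$

For $\rho\le3/4$ we have $x_0\le2^{12/25}-1<0.395<2^{-4/3}$. Thus $\Lambda>4/3$, which proves the claim.

We may assume $\zeta<q_0/4$. By compactness, $\Gamma\le-\eta_0<0$ outside the two squares of half-side $\zeta/2$ centered at the exceptional points.

If the average in (C2) exceeds $-\eta_0\zeta/2$, all but a fraction $\zeta/2$ of the points $(\alpha_j,\beta)$ lie in these squares. They lie in the *same* square, because they share the coordinate $\beta$. The density of the codeword is then within $\zeta$ of $0$ or of $q_0$.

Every profile counted in the lemma therefore has average at most $-\eta_0\zeta/2$. Taking $\epsilon<\eta_0\zeta/8$ and summing over profiles completes the proof. $\square$

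## Appendix D: Proof of Theorem 4

Choose $y\in(x_0,2^\rho-1)$, and choose $\bar x<1$ greater than both $(x_0/2)^*$ and $\sqrt{x_0^*}$. Let $\delta$ be small enough for Lemma 2 to apply to all codewords with parameter $y$, and to trivial codewords with a parameter $y'\in(\bar x,1)$.

**Small components.** Call a connected codeword *small* if its weight is at most $\ln^2n$. Small codewords are trivial, since the distance is at least $\omega_0n_1$. Let $\Xi(x)$ enumerate the codewords all of whose components are small. This is a polymer partition function with activities $x^{|c|}$. Two polymers are incompatible when they overlap or are adjacent.

We use the Kotecký–Preiss criterion [18]. If, for some $a>0$ and every polymer $c$,

$$\sum_{c'\text{ incompatible with }c}|x|^{|c'|}e^{a|c'|}\le a|c|,$$

then $\Xi\ne0$, its cluster expansion converges absolutely, and $|\ln\Xi|\le\sum_c|x|^{|c|}e^{a|c|}$.

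Choose $a$ with $\bar xe^a<y'$. By Lemma 2, for $|x|\le\bar x$ the left side of the criterion is at most

$$2m^2|c|\sum_{w\ge\ell/2}(\bar xe^a/y')^w\le a|c|$$

once $\ell$ is large. Thus $n^{-1}\ln\Xi$ is analytic and uniformly $e^{-\Omega(\ell)}$ on this disk.

Its Taylor coefficients converge by Lemma 6(d). Hence $n^{-1}\ln\Xi\to\phi$ on $|x|<\bar x$. On smaller fixed disks, both $\phi$ and $\phi'$ are $e^{-\Omega(\ell)}$.

It follows that $\widetilde\phi-\phi$ has derivative $(1+x)^{-1}+e^{-\Omega(\ell)}$ in absolute error on $[x_0/2,\sqrt2-1]$, and is strictly increasing there. It has exactly one zero, at distance $e^{-\Omega(\ell)}$ from $x_0$. This proves (a).

**Large components at small density.** Separate a codeword into its small components and the remainder. A remainder of weight $w$ has at most $w/\ln^2n$ components. For fixed $x<y$, Lemma 2 gives

$$
\sum_{\substack{c\in\mathcal C_H^\perp\\|c|\le\delta n}}x^{|c|}
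\le\Xi(x)\Big[1+\sum_{w>\ln^2n}w\,e^{w/\ln n}(x/y)^w\Big]
=(1+o(1))\,\Xi(x).\tag{D1}
$$

The same bound holds for trivial codewords at every fixed $x<\bar x$, because their remainders are also trivial. Moreover, $\Xi\le W_G\le W$.

Consequently, in the respective ranges of $x$, *either enumerator equals $(1+o(1))\Xi$ whenever its Gibbs measure concentrates on weights at most $\delta n$.*

**Exclusion of other phases.** The functions $n^{-1}\ln W$ and $n^{-1}\ln W_G$ are convex and uniformly Lipschitz in $\ln x$. Pass to any subsequence on which they converge, to $\psi$ and $\chi$ respectively. Equation (1) becomes

$$\psi(x)=\ln\frac{1+x}{1+x_0}+\chi(x^*).\tag{D2}$$

At a point of differentiability, Chernoff's bound shows that the two Gibbs densities concentrate at $u=x\psi'(x)$ and $u^*=x^*\chi'(x^*)$. Differentiating (D2) gives

$$u^*=\frac{1-x^2}{2x}\Big(\frac{x}{1+x}-u\Big).\tag{D3}$$

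Choose $\zeta<\delta x_0/4$ and apply Lemma 3. Since $W\ge1$, there is an interval $I$ around $x_0$, independent of $\ell$, on which

$$u\le\zeta\qquad\text{or}\qquad|u-q_0|\le\zeta.$$

Shrink $I$ so that it lies in $(x_0/2,\min\{y,\sqrt2-1\})$ and so that $|x/(1+x)-q_0|\le\zeta$ on $I$.

In the first case, (D1) gives $\psi(x)=\phi(x)$. In the second, (D3) gives $u^*<\delta$. Then $\chi(x^*)=\phi(x^*)$, and so $\psi(x)=\widetilde\phi(x)$.

Both $\phi$ and $\widetilde\phi$ are lower bounds for $\psi$, since $\Xi\le W_G\le W$. Therefore

$$\psi=\max(\phi,\widetilde\phi)$$

almost everywhere on $I$, and everywhere on $I$ by continuity. For large $\ell$, $x_c$ is interior to $I$.

At points of $I$ below $x_c$, the density is $x\phi'(x)<\delta$. Weight is stochastically increasing in $x$, so the Gibbs measure concentrates below $\delta n$ at every $x<x_c$. Hence $\psi=\phi$ on that whole range. The same argument for the $G$ model gives $\chi=\phi$ below $x_c^*$.

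Equation (D2) supplies the other two branches. All subsequential limits agree, which proves (b).

**Remaining assertions.** The energy per bond is $2u-1$. Differentiating the two branches, with $\phi'=e^{-\Omega(\ell)}$, proves (c).

For $x<x_c$, (D1) gives $W/W_G\to1$. For $x>x_c$, part (b) and monotonicity give $\lim\Delta F_0/n>0$. Since $\Delta F_e\ge\Delta F_0$, this proves (d).

To verify Eq. (4), work on the product of trees. Both $\mathcal H$ and $\mathcal H^T$ are injective on finitely supported vectors. By the Künneth formula, every finite codeword is $(M\mathcal H,\mathcal HM)$ for a unique finite $M$.

In a tree, a nonempty set of $t$ vertices of degree $d$ on one side has at least $(d-1)t+1$ neighbors. At least $(d-2)t+2$ of these meet the set only once. Apply this to every nonzero row and column of $M$. If $|M|\ge2$, the codeword has weight at least

$$(\ell+m-4)|M|+6\ge2(\ell+m)-2.$$

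Single entries of $M$ give weight $\ell+m$, and there are $(1-R)/2$ of them per qubit. This proves (4).

Cauchy's estimate bounds the remainder in (4), near $x_0$ and $x_0^*$, by $O((x/\bar x)^{2(\ell+m)-2})$. This is $o(x^{\ell+m})$ because $\bar x^2>x_0^*$. Now substitute into

$$\ln\frac{1+x_0}{1+x_c}=\phi(x_c^*)-\phi(x_c).$$

Since $x_0<x_0^*$ and $x_c-x_0$ is exponentially small, (e) follows. $\square$

## Appendix E: Proof of Theorem 5

Here $x<x_0<0.4$ and $0\le p\le0.11$. Give a codeword the weight

$$\mu(c)=x^{|e+c|-|e|}.$$

Let $Y$ be the sum of $\mu(c)$ over all codewords. Let $Y_s$ be the sum over those with only small components, and $Y_d$ the sum over those with $|c|>\delta n$. Take $\delta$ from Lemma 2 with $y=0.65<2^{3/4}-1$.

**Suppression of sparse excitations.** Choose $\theta\in(0,1)$ with $x^\theta=0.4$. Then

$$[\mu(c)^\theta]_p=\big(0.4(1-p)+p/0.4\big)^{|c|}\le0.631^{|c|}.$$

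Consider the Gibbs measure on any family of codewords closed under deleting a component. The probability that a given connected codeword $c$ occurs as a component is at most $\min(1,\mu(c))\le\mu(c)^\theta$.

Apply this to the family of weights at most $\delta n$. The averaged probability of a component that is not small is at most

$$n\sum_{w>\ln^2n}(0.631/0.65)^w=o(1).$$

Thus, with probability tending to one,

$$\sum_{|c|\le\delta n}\mu(c)\le(1+o(1))Y_s.\tag{E1}$$

In the measure defining $Y_s$, the same argument bounds the averaged occupation probability of every qubit by $e^{-\Omega(\ell)}$.

**Slopes.** Changing one error bit changes $\ln Y_s$ or $\ln Y_d$ by at most $4K$. Both logarithms therefore concentrate on the scale $n$, and their means per qubit are uniformly Lipschitz in $p$. Pass to a subsequence on which these means converge uniformly to $\psi_s$ and $\psi_d$. By (E1),

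$$f(p)=-K(1-2p)-\max\{\psi_s(p),\psi_d(p)\}.$$

For either restricted sum, let $\pi_v^i$ be the occupation probability of qubit $v$ when $e_v=i$. Changing $e_v$ from $0$ to $1$ multiplies the sum by

$$1+(x^{-2}-1)\pi_v^0=\big(1-(1-x^2)\pi_v^1\big)^{-1}.$$

The actual occupation probability $\pi_v$ lies between $\pi_v^0$ and $\pi_v^1$. The logarithm of this factor therefore lies between $(1-x^2)\pi_v$ and $x^{-2}\pi_v$.

Sum over $v$ and average. All slopes of $\psi_d$ are at least $\delta/2$. All slopes of $\psi_s$ are nonnegative and $e^{-\Omega(\ell)}$, hence at most $\delta/4$ for large $\ell$. Since $\psi_s(0)=\phi(x)$, the function $\psi_s$ is itself $e^{-\Omega(\ell)}$.

**The crossing.** Fix $x<x'<x_0$. At $p=0$ we have $Y_d\le(x/x')^{\delta n}W(x')$. Theorem 4 then gives $\psi_d(0)<0\le\psi_s(0)$ for large $\ell$.

At $p=0.11$, condition on $|e|=w$. The $\binom nw$ possible errors fall into at most $2^{\operatorname{rank}H}$ syndrome classes. Every error of weight $w$ in the class of $e$ contributes one to $Y$. Jensen's inequality gives

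$$\liminf n^{-1}[\ln Y]_p\ge\big(h(0.11)-12/25\big)\ln2>0.$$

Hence $\psi_d(0.11)>\psi_s(0.11)$ for large $\ell$.

The two functions cross exactly once, at a point $p_c$. Their slope bounds prove (b). Below $p_c$, concentration and (E1) give $Y_s/Y\to1$ in probability. Every word counted by $Y_s$ is trivial, which proves (a).

**Loss of decodability.** Suppose $T\ge2$, so that $e^{-1}\le x<x_0$. Put $q=x/(1+x)$, and let $P_t$ be the syndrome distribution at error probability $t$.

For $p\le q$ we can write $P_q=P_p*P_t*P_t$ for some $t$. By Jensen's inequality, $\mathbb E_{P_p}\ln P_q$ is at least minus the entropy of $P_p*P_t$, and hence at least $-\operatorname{rank}H\ln2$. Since $Y=(1+x)^nx^{-|e|}P_q(He)$,

$$\max(\psi_s,\psi_d)\ge\ln\frac{1+x}{1+x_0}+2Kp.$$

For large $\ell$ it follows that

$$p_c<p_1:=0.8(x_0-x)+0.001.$$

For $p\le p_1$ we have $(1-p)x+p/x<0.425$, whereas $x_c^*>0.43$. By Theorem 4, for large $\ell$,

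$$\Big[\sum_{c\in\mathcal C_G,\ |c|>\delta n}\mu(c)\Big]_p\le(0.425/0.43)^{\delta n}\,W_G(0.43)\longrightarrow0.$$

Together with (E1), this shows that the sum of $\mu(c)$ over all trivial codewords is $(1+o(1))Y_s$ in probability. Therefore, for $p_c<p\le p_1$,

$$\lim[\Delta F_e]_p/n=\psi_d(p)-\psi_s(p)\ge\delta(p-p_c)/4.\qquad\square$$
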